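# A Sharp Sparsity Threshold for the Identification of Activity and Attenuation in SPECT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a sparsity constraint makes it possible to recover both the activity and the attenuation from the attenuated Radon transform. The constraint is an $\ell_p$ norm, $1\le p\le2$, with weights $2^{s|\lambda|}$, of the coefficients in a tensor product spline wavelet basis of order $n$. If $s>n+\frac12-\frac1p$, or if $p=1$ and $s=n-\frac12$, we show that every pair of finite penalty with nonnegative, nonzero activity is determined by its data among all pairs of finite penalty. This fails if $s<n+\frac12-\frac1p$. The expansions may be infinite, and no smallness or genericity is assumed. For the Haar basis, in the range of uniqueness, any arc of views already determines the activity. For the Haar basis strictly above the threshold, given a bound on the penalty and a positive lower bound for the activity on a known disc, we also prove Hölder stability. Under the same assumptions we construct a projection iteration that uses three fans of rays and reaches the solution from every starting value in a prescribed ball, up to a power of the noise on these fans.

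## 1 Introduction – the scope of the problem

We study the nonlinear equation

$$T(f,\mu)=y \tag{1.1}$$

of single photon emission computed tomography (SPECT), in which the activity $f$ and the attenuation $\mu$ are both unknown. They are bounded real functions vanishing outside $\Omega=[0,1]^2$. With $\theta=(\cos\varphi,\sin\varphi)$, the operator is the attenuated Radon transform

$$T(f,\mu)(z,\varphi)=R_\mu f(z,\varphi)=\int_{\mathbb R}f(z+t\theta)\exp\Big(-\int_t^\infty\mu(z+\tau\theta)\,d\tau\Big)dt . \tag{1.2}$$

We write $R=R_0$, and $Y$ for the $L_2$ space on the oriented lines.

Ramlau and Teschke [12] extended the thresholding algorithm of [4] to nonlinear operators and applied it to (1.1). For noisy data $y^\delta$ they consider

$$J_\alpha(x)=\|y^\delta-T(x)\|_Y^2+2\alpha\Psi(x),\qquad x=(f,\mu), \tag{1.3}$$

where $\Psi$ is typically a weighted $\ell_p$ norm of wavelet coefficients. Two questions remain undecided for SPECT. Their regularization theorem yields a solution of least penalty, which need not be the true pair. And their iteration is only known to approach critical points of $J_\alpha$.

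The first question is the *identification problem*, which goes back to [2]; see also [5]. For known $\mu$ the transform is invertible [1, 11]. For unknown $\mu$, radial pairs are not determined [6, 14, 15]. Stefanov [15] obtained local uniqueness and Hölder stability near generic pairs, for perturbations supported in a non–trapping set. Holman and Richardson proved uniqueness for attenuations with finitely many constant pieces, under a nested convexity assumption [8] or a non–cancellation condition [9]. Uniqueness and stability for coefficients that are constant on known discs are treated in [7]. We look for uniqueness on the whole infinite dimensional space on which $\Psi$ is finite.

Fix $n\ge1$ and a pair of biorthogonal, compactly supported wavelet Riesz bases of $L_2(\mathbb R)$ generated by the B–spline of order $n$, see [3]. The primal functions are piecewise polynomials of degree $n-1$, and the dual wavelet has $n$ vanishing moments. For $n=1$ we take the Haar basis. Each basis consists of the shifts of the scaling function, counted as level $0$, and the wavelets of levels $j\ge0$. Let $\psi_\lambda,\tilde\psi_\lambda$ be all tensor products, and let $|\lambda|$ be the sum of the two levels. For $s\ge0$ and $1\le p\le2$ put

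$$\Psi_{s,p}(h)=\Big(\sum_\lambda 2^{sp|\lambda|}\,|\langle h,\tilde\psi_\lambda\rangle|^p\Big)^{1/p},\qquad X_{s,p}=\{h\in L_2(\Omega):\Psi_{s,p}(h)<\infty\}. \tag{1.4}$$

We call a space $X$ *identifying* if, for all bounded $f,\mu,g,\nu\in X$ with $f\ge0$ and $f\ne0$, the equality $R_\mu f=R_\nu g$ a.e. implies $f=g$ and $\mu=\nu$. Our main result, Theorem 8, is

$$X_{s,p}\ \text{ is }\ \begin{cases}\text{identifying}&\text{if } s>n+\frac12-\frac1p,\ \text{ or } p=1 \text{ and } s=n-\frac12,\\[2pt] \text{not identifying}&\text{if } s<n+\frac12-\frac1p.\end{cases} \tag{1.5}$$

This settles the case $p=1$ completely. For the fixed weights $s=n-\frac12$, it says that the problem is identifiable if and only if $p=1$. For the Haar basis strictly above the threshold, and under a priori bounds, we also give a globally convergent iteration (Theorem 11) and a Hölder estimate (Theorem 12).

The idea is to turn a line about a point $z$. For pixel images, the data are given by one analytic expression in $\zeta=e^{i\varphi}$ until the line meets a grid point. We continue this expression to other values of $\zeta$ and read off two things:

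1. At $\zeta=-e^{i\varphi}$ it gives $-R_{-\mu}f$. Together with the measurement on the reversed line, this yields $R\mu$.
2. Its derivative at $\zeta=0$ does not involve $\mu$ and yields $Rf$.

For infinite expansions the grid points are dense, and the data need not be analytic on any interval. Summability of the coefficients nevertheless makes the continuation exist and be unique. Complex directions were used for known attenuation in [1, 11], and reading coefficients from singularities of the data is the approach of [7, 8, 9]. To our knowledge, the continuation used here is new.

We do not decide the case $s=n+\frac12-\frac1p$ with $p>1$, and we do not treat non–spline wavelets. Our iteration is different from that of [12]. Our Hölder exponent depends on the a priori bounds and may be small.

Section 2 constructs the continuation. Sections 3 and 4 prove uniqueness and the threshold (1.5). Section 5 treats the iteration, and Section 6 stability and the minimizers of (1.3).

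## 2 On the continuation of the data to complex directions

For $v\in[0,1)^2$ let $K_v=[v_1,1]\times[v_2,1]$. Let $\mathcal A_d$ be the space of series

$$h=\sum_v h_v\mathbf 1_{K_v},\qquad \|h\|_0:=\sum_v|h_v|<\infty . \tag{2.1}$$

Here the $h_v$ are real polynomials of degree at most $d$, and $|h_v|$ is the sum of the moduli of the coefficients. Such functions are bounded, and continuous from the upper right on $[0,1)^2$. Hence a nonnegative, nonzero $h\in\mathcal A_d$ has a positive lower bound on some disc. For $d=0$, $h$ is the distribution function of the measure $\sum h_v\delta_v$, so the $h_v$ are unique and $\|h\|_\infty\le\|h\|_0$. The norm of a pair is the sum of the two norms.

Off its edges, the indicator of an axis–parallel rectangle in $\Omega$ is a signed sum of at most four $\mathbf 1_{K_v}$. So $\mathcal A_0$ contains, up to null sets, all pixel images and all absolutely summable series of such indicators.

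Fix $0<\rho<\pi/4$ and let $I$ be the union of the four intervals $[\rho,\frac\pi2-\rho)+\frac{m\pi}2$, $m=0,\dots,3$. Angles are taken modulo $2\pi$. Put

$$D=\{|\zeta|<\tfrac12\}\cup\{re^{i\varphi}:\ 0<r<2,\ \operatorname{dist}(\varphi,\tfrac\pi2\mathbb Z)>\tfrac\rho2\}.$$

Define $D'\Subset D$ in the same way with $\frac14,\frac32,\frac{3\rho}4$ in place of $\frac12,2,\frac\rho2$. Both domains are star–shaped, invariant under $\zeta\mapsto-\zeta$, and contain the closure of $e^{iI}$. The functions

$$a(\zeta)=\frac{2\zeta}{\zeta^2+1},\qquad b(\zeta)=\frac{2i\zeta}{\zeta^2-1}$$

take the values $\sec\varphi$ and $\csc\varphi$ at $e^{i\varphi}$. They are odd, while $a/b$ and $b/a$ are even. All four are bounded and holomorphic on $D$.

For $w\in I$ let $\chi_w$ be the indicator of the set of $\varphi\ge w$ in the interval of $I$ that contains $w$. Let $S(D)$ be the Banach space of step functions

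$$\Theta(\varphi,\zeta)=\sum_w\chi_w(\varphi)\,\Theta_w(\zeta),\qquad \|\Theta\|_D=\sum_w\|\Theta_w\|_{H^\infty(D)}<\infty ,$$

and define $S(D')$ likewise. We call $\Theta_w$ the jump at $w$. For holomorphic $F$ write $F^{[j]}(\varphi)=(d/d\varphi)^jF(e^{i\varphi})$, and define the traces

$$\operatorname{tr}_j\Theta(\varphi)=\sum_w\chi_w(\varphi)\,\Theta_w^{[j]}(\varphi).$$

In particular $\operatorname{tr}_0\Theta(\varphi)=\Theta(\varphi,e^{i\varphi})$.

**Lemma 1** *Let $\Theta\in S(D)$ or $S(D')$. The traces are right continuous, and $\operatorname{tr}_j$ is a bounded map into $BV(I)$. If $\varphi_0$ is the left endpoint of the interval containing $\varphi$, then*

$$\operatorname{tr}_j\Theta(\varphi)=\sum_w\chi_w(\varphi)\,\Theta_w^{[j]}(w)+\int_{\varphi_0}^\varphi\operatorname{tr}_{j+1}\Theta , \tag{2.2}$$

*and $(\operatorname{tr}_j\Theta)'=\operatorname{tr}_{j+1}\Theta$ a.e. If $\operatorname{tr}_0\Theta=0$ on a measurable set $E\subset I$, then $\Theta(\varphi,\cdot)\equiv0$ for a.e. $\varphi\in E$.*

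*Proof.* Formula (2.2) is clear for a single term. Cauchy's estimate $|F^{[j]}|\le C_j\|F\|_{H^\infty}$ on $I$ allows us to sum, and gives right continuity and the bound in $BV(I)$. An absolutely convergent sum of jumps has derivative zero a.e., by Fubini's theorem on series of monotone functions. This proves the formula for the derivative.

A function that vanishes on a set has derivative zero at every non–isolated point of that set at which it is differentiable. By induction, all traces vanish at a.e. $\varphi\in E$. For such $\varphi$, the holomorphic function $\Theta(\varphi,\cdot)$ has a zero of infinite order at $e^{i\varphi}$. □

We shall use the bounded real–linear operator

$$L\Theta(\varphi,\zeta)=\tfrac12\big(\operatorname{Re}\partial_\zeta\Theta(\varphi,0)\big)\,a(\zeta)-\tfrac12\big(\operatorname{Im}\partial_\zeta\Theta(\varphi,0)\big)\,b(\zeta).$$

**Proposition 2** *Let $z\in\Omega$ and $f,\mu\in\mathcal A_d$. There is $\Phi=\Phi[f,\mu]\in S(D)$ such that, for all $\varphi\in I$,*

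$$\Phi(\varphi,e^{i\varphi})=R_\mu f(z,\varphi), \tag{2.3}$$

$$\Phi(\varphi,-e^{i\varphi})=-R_{-\mu}f(z,\varphi)=-e^{R\mu(z,\varphi)}R_\mu f(z,\varphi+\pi). \tag{2.4}$$

*If $d=0$, then also*

$$L\Phi[f,\mu]=\Phi[f,0]. \tag{2.5}$$

*Proof.* Expand the exponential in (1.2) and insert the series of $f$ and $\mu$. This gives

$$R_\mu f(z,\varphi)=\sum_{k\ge0}\frac{(-1)^k}{k!}\sum_{\mathbf v=(v^0,\dots,v^k)}G_{\mathbf v}(\varphi),$$

$$G_{\mathbf v}(\varphi)=\int_{\mathbb R}(f_{v^0}\mathbf 1_{K_{v^0}})(z+t\theta)\prod_{j=1}^k\Big(\int_t^\infty(\mu_{v^j}\mathbf 1_{K_{v^j}})(z+\tau\theta)\,d\tau\Big)dt .$$

Fix $\mathbf v$. The edges of its rectangles lie on a grid of at most $k+2$ vertical and $k+2$ horizontal lines. The line $z+t\theta$ crosses them at parameters of the form $(c-z_1)\sec\varphi$ and $(c-z_2)\csc\varphi$ with $c\in[0,1]$. Within an interval of $I$, the order of these parameters changes only when the line passes through a grid point other than $z$. So $I$ splits into at most $2(k+2)^2+4$ half–open intervals, in whose interiors the order is fixed.

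On such an interval, split the $t$–integral into the at most $2k+3$ gaps between consecutive crossings. Within a gap, each inner integral is zero, or runs between two crossings, or runs from $t$ to a crossing. Rescale all $k+1$ integrations to $[0,1]$. A nonzero integrand is then a product of $k+1$ lengths and of $k+1$ values of the polynomials $f_{v^0},\mu_{v^j}$. The lengths and the points of evaluation have the forms

$$\alpha\sec\varphi+\beta\csc\varphi\qquad\text{and}\qquad z+(\alpha+\beta\cot\varphi,\ \alpha\tan\varphi+\beta),$$

where $\alpha,\beta$ are real, independent of $\varphi$, and $|\alpha|+|\beta|\le2$.

Replace $\sec,\csc,\tan,\cot$ by $a,b,a/b,b/a$. We obtain a finite step function $\Gamma_{\mathbf v}\in S(D)$. Since $G_{\mathbf v}$ is continuous on $I$, we have $\operatorname{tr}_0\Gamma_{\mathbf v}=G_{\mathbf v}$ everywhere on $I$. Moreover,

$$\|\Gamma_{\mathbf v}\|_D\le C_0^{k+1}|f_{v^0}|\prod_{j=1}^k|\mu_{v^j}|,\qquad \Gamma_{\mathbf v}(\varphi,-\zeta)=(-1)^{k+1}\Gamma_{\mathbf v}(\varphi,\zeta), \tag{2.6}$$

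where $C_0$ depends only on $\rho$ and $d$. Therefore

$$\Phi=\sum_{k\ge0}\frac{(-1)^k}{k!}\sum_{\mathbf v}\Gamma_{\mathbf v} \tag{2.7}$$

converges absolutely in $S(D)$, with norm at most $C_0\|f\|_0e^{C_0\|\mu\|_0}$. It satisfies (2.3), and the parity in (2.6) gives the first equality in (2.4). The second follows from $\int_{-\infty}^t\mu=R\mu-\int_t^\infty\mu$.

The terms with $k\ge1$ contain at least two lengths, and so vanish to second order at $\zeta=0$. The term $k=0$ is $\Phi[f,0]$. If $d=0$, it has the form $A(\varphi)a(\zeta)+B(\varphi)b(\zeta)$ with real $A,B$. As $a'(0)=2$ and $b'(0)=-2i$, we get $\partial_\zeta\Phi(\varphi,0)=2A-2iB$, which is (2.5). □

Next we show how a coefficient $h_v$ appears in $\Phi[h,0]$. By the *corners of $h$* we mean the corners of those $K_u$ for which $h_u\ne0$.

**Lemma 3** *Let $h\in\mathcal A_d$ and $v\in[0,1)^2$, $v\neq z$. Assume that the angle $w$ of $v-z$ is interior to $I$, and that the line through $z$ and $v$ contains no corner of $h$ or of $K_v$ other than $v$. Put $t_1=(v_1-z_1)\sec\varphi$ and $t_2=(v_2-z_2)\csc\varphi$. Then the jump of $\Phi[h,0]$ at $w$ satisfies*

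$$\Phi[h,0]_w(e^{i\varphi})=\pm\int_{t_2}^{t_1}h_v(z+t\theta)\,dt\qquad(\varphi\in I), \tag{2.8}$$

*with a sign that depends only on $z$ and $v$. If $d=0$, the jump of $\operatorname{tr}_1\Phi[h,0]$ at $w$ is $\Lambda_vh_v$, where $\Lambda_v$ depends only on $z,v$ and $|\Lambda_v|\ge2|v-z|$.*

*Proof.* The point $v$ is not a corner of any $K_u$ with $u\ne v$, so only the term of $K_v$ can jump at $w$. For this term, only $t_1$ and $t_2$ change their order at $w$. They do change it, because $(t_1-t_2)'(w)=|v-z|/(\sin w\cos w)\ne0$.

If the line enters or leaves $K_v$ through $v$, one endpoint of the chord switches between $t_1$ and $t_2$. If it only touches $K_v$ at $v$, the chord switches between the empty set and the segment with endpoints $t_1,t_2$. Both cases give (2.8) for $\varphi$ near $w$, and hence on $I$, since both sides extend holomorphically to $D$. Differentiating at $w$ gives the last assertion. □

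## 3 On the separation of activity and attenuation

The continuation turns (1.1) into problems for the ordinary Radon transform, on whatever set of lines has been measured.

**Theorem 4** *Let $f,\mu,g,\nu\in\mathcal A_d$, and assume $R_\mu f=R_\nu g$ on a measurable set $E$ of oriented lines.*

*(a) $R\mu=R\nu$ on almost every line which belongs to $E$ with both orientations and on which $R_\mu f\ne0$.*

*(b) If $d=0$, then $Rf=Rg$ a.e. on $E$.*

*Proof.* For a.e. $z\in\Omega$, the set $E_z$ of $\varphi\in I$ for which the line $(z,\varphi)$ lies in $E$ is measurable. By (2.3) and Lemma 1,

$$\Phi[f,\mu](\varphi,\cdot)\equiv\Phi[g,\nu](\varphi,\cdot)\qquad\text{for a.e. }\varphi\in E_z.$$

For these $\varphi$, (2.4) gives $e^{R\mu}R_\mu f=e^{R\nu}R_\nu g$ on the line $(z,\varphi+\pi)$. If $d=0$, (2.5) gives $Rf(z,\varphi)=Rg(z,\varphi)$. Now let $\rho\to0$ and apply Fubini's theorem in $(z,\varphi)$. On lines missing $\Omega$ there is nothing to prove. □

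For $d>0$ we also need injectivity for known attenuation. The following is the integrating factor argument of [1, 13]. We include it because it is usually stated for more regular $\mu$.

**Lemma 5** *Let $h,\mu$ be bounded, real and supported in $\Omega$. If $R_\mu h=0$ a.e., then $h=0$.*

*Proof.* Let $u(x,\varphi)$ solve $\theta\cdot\nabla u+\mu u=h$ with zero inflow. It is real and bounded, and it vanishes a.e. for $x\notin\Omega$ because $R_\mu h=0$. We identify $\mathbb R^2$ with $\mathbb C$, so that $\theta\cdot\nabla=e^{i\varphi}\partial+e^{-i\varphi}\bar\partial$. Subscripts denote Fourier coefficients in $\varphi$.

The function $m=\frac12\int_0^\infty(\mu(x-t\theta)-\mu(x+t\theta))\,dt$ is real, bounded and odd in $\theta$, and $\theta\cdot\nabla m=\mu$. In polar coordinates, $m_1$ is the convolution of $\mu$ with $1/(2\pi x)$, so $\bar\partial m_1=\mu/2$. Comparing Fourier coefficients shows that $W=2\sum_{k>0}m_ke^{ik\varphi}$ also satisfies $\theta\cdot\nabla W=\mu$. Since $\operatorname{Re}W=m$, the functions $e^{\pm W}$ are bounded and have no negative Fourier modes.

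Now $V=e^Wu$ is square integrable and $\theta\cdot\nabla V=e^Wh$. Hence $\partial V_{k-1}+\bar\partial V_{k+1}=0$ for $k\le-1$. The Fourier transform in $x$ gives $\|V_{k-1}\|_{L_2}=\|V_{k+1}\|_{L_2}$. These norms are square summable, so $V_k=0$ for $k\le0$. Thus the real function $u=e^{-W}V$ has only positive modes. It follows that $u=0$ and $h=0$. □

**Theorem 6** *(a) The space $\mathcal A_d$ is identifying for every $d$.*

*(b) Let $f,\mu,g,\nu\in\mathcal A_0$, with arbitrary signs. If $R_\mu f=R_\nu g$ on almost all lines whose direction lies in a given set of positive measure, then $f=g$.*

*Proof.* (a) Let $f\ge0$, $f\ne0$ and $R_\mu f=R_\nu g$ a.e. Choose a disc $U$ on which $f$ has a positive lower bound. Then $R_\mu f>0$ on almost all lines meeting $U$. By Theorem 4(a), $h=\mu-\nu$ satisfies $Rh=0$ on almost all of these lines.

Fix $v\in[0,1)^2$. There are only countably many corners. So for a.e. $z\in U$ and all small $\rho$, the assumptions of Lemma 3 hold and $Rh(z,\cdot)=0$ a.e. Lemma 1 and right continuity give $\Phi[h,0]=0$, and so the integral (2.8) vanishes.

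This integral is taken over the segment between two points $v+(\alpha,0)$ and $v+(0,\beta)$. As $z$ and $\varphi$ vary, $(\alpha,\beta)$ covers a set of positive measure. Writing $h_v(v+\xi)=\sum c_{jk}\xi_1^j\xi_2^k$, we have on this set

$$0=\int_0^1h_v\big(v+((1-\tau)\alpha,\tau\beta)\big)\,d\tau=\sum_{j,k}c_{jk}\frac{j!\,k!}{(j+k+1)!}\,\alpha^j\beta^k .$$

Hence $h_v=0$ for every $v$, and $\mu=\nu$. Lemma 5 gives $f=g$.

(b) By Theorem 4(b) and the Fourier slice theorem [10], the Fourier transform of $f-g$ vanishes on a set of positive measure. It is real analytic, and hence zero. □

## 4 On the location of the threshold

Radial non–uniqueness is known [6, 14, 15]. We give a short explicit version with the signs and the regularity that we need.

**Lemma 7** *For every $N$ there are nonnegative, nonzero $f,g,\mu\in C^N(\mathbb R^2)$, supported in the interior of $\Omega$, with $f\ne g$ and $R_\mu f=R_0g$.*

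*Proof.* After a translation and a dilation, we may work in the disc $|x|\le3$. Let $\xi$ be the distance of a line from the origin and $q=1-\xi^2$. For $u_k=(1-|x|^2)_+^k$ and $\xi<1$ we have

$$Ru_k=\beta_kq^{k+1/2},\qquad \beta_k=\int_{-1}^1(1-t^2)^kdt\ge\frac2{k+1}.$$

Let $\mu_0(|x|)\ge0$ be smooth, nonzero and supported in $2\le|x|\le3$. For $\xi<1$,

$$R\mu_0=\int_4^9\mu_0(\sqrt t)\,(t-1+q)^{-1/2}dt ,$$

and the right side is holomorphic in $|q|<3$. So for $0<\varepsilon\le1$ we have $e^{-\varepsilon R\mu_0/2}=1+\sum_{k\ge0}c_kq^k$ with $|c_k|\le C\varepsilon2^{-k}$.

Take $m=N+1$, $f=u_m$ and $\mu=\varepsilon\mu_0$. Every ray starting in the unit disc meets half of the attenuation on its line. Therefore $R_\mu f=e^{-\varepsilon R\mu_0/2}Rf=Rg$, where

$$g=u_m\cdot\Big(1+\sum_{k\ge0}c_k\frac{\beta_m}{\beta_{m+k}}(1-|x|^2)^k\Big)$$

on the unit disc and $g=0$ elsewhere. The bracket is analytic near the closed unit disc, and positive there for small $\varepsilon$. Finally $g\neq f$, since $Rg<Rf$ for $\xi<1$. □

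**Theorem 8** *Let $n\ge1$, $s\ge0$ and $1\le p\le2$. The space $X_{s,p}$ is identifying if $s>n+\frac12-\frac1p$, and also if $p=1$ and $s=n-\frac12$. It is not identifying if $s<n+\frac12-\frac1p$.*

*Proof.* Only those $\lambda$ matter for which the support of $\tilde\psi_\lambda$ meets $\Omega$. At most $C(m+1)2^m$ of them have $|\lambda|=m$. Summing over these indices,

$$\sum_\lambda2^{-t|\lambda|}<\infty\qquad\text{for }t>1. \tag{4.1}$$

A univariate basis function of level $j$ has a bounded number of polynomial pieces in $[0,1]$, with coefficients $O(2^{j/2+j(n-1)})$. Hence $\psi_\lambda\mathbf 1_\Omega$ has a representation (2.1) with $d=2n-2$ and $\|\psi_\lambda\mathbf 1_\Omega\|_0\le C2^{(n-1/2)|\lambda|}$. For $h\in X_{s,p}$ this gives

$$\|h\|_0\le C\sum_\lambda2^{(n-1/2)|\lambda|}|\langle h,\tilde\psi_\lambda\rangle|\le C\,\Psi_{s,p}(h). \tag{4.2}$$

The last step is immediate if $p=1$ and $s\ge n-\frac12$. If $p>1$ and $s-n+\frac12>1-\frac1p$, it follows from Hölder's inequality and (4.1). So $X_{s,p}\subset\mathcal A_{2n-2}$, and Theorem 6(a) applies.

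If $h\in C^{2n}(\mathbb R^2)$ is supported in $\Omega$, the vanishing moments give $|\langle h,\tilde\psi_\lambda\rangle|\le C2^{-(n+1/2)|\lambda|}$. By (4.1), $h\in X_{s,p}$ whenever $(n+\frac12-s)p>1$. In this range $X_{s,p}$ contains the functions of Lemma 7. □

For the Haar basis, (4.2) places the spaces of the uniqueness range in $\mathcal A_0$. By Theorem 6(b), any arc of views then determines the activity, without the opposite views.

## 5 Convergence properties of a projection iteration

In this section $n=1$ and $d=0$. The level $\ell(v)$ of a dyadic point is the least $J\ge0$ with $2^Jv\in\mathbb Z^2$. For $\sigma>0$ and for series (2.1) over dyadic points, put

$$\|h\|_\sigma=\sum_v2^{\sigma\ell(v)}|h_v| .$$

The corners of a Haar function $\psi_\lambda$ have level at most $|\lambda|+1$. As in (4.2), it follows that

$$\|h\|_\sigma\le C\,\Psi_{s,p}(h)\qquad\text{if }0<\sigma<s-\tfrac32+\tfrac1p . \tag{5.1}$$

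Fix $\sigma,M,c>0$ and a disc $U\subset\Omega$ of radius $r$, and put

$$\mathcal B=\{x=(f,\mu):\|x\|_\sigma\le M\},\qquad \mathcal B^+=\{x\in\mathcal B:\ f\ge0,\ f\ge c\text{ on }U\}.$$

Constants may depend on $\sigma,M,c,U$.

We first choose three fans. In the concentric disc of radius $r/2$, take three discs $U_1,U_2,U_3$ whose projections to each axis have mutual distances at least $2d_0>0$. Each coordinate of a point $v\in\Omega$ is closer than $d_0$ to at most one of these projections. So there is an index $m(v)$ with

$$|v_1-z_1|\ge d_0,\quad |v_2-z_2|\ge d_0\qquad\text{for all }z\in U_{m(v)} .$$

Fix $\rho$ with $\sin\rho<d_0/\sqrt2$. Then the angle of $v-z$ is interior to $I$.

Let $\mathcal L_J$ consist of the lines through two dyadic points of $\Omega$ of level at most $J$, and of the lines through one such point whose angle is an endpoint of $I$. Call $z$ *admissible* if, for every $J$, its distance from each line of $\mathcal L_J$ is at least $2c_12^{-5J}$. Since $\#\mathcal L_J\le C16^J$, we can fix $0<c_1\le\min\{2\rho,\frac\pi2-2\rho\}$ so small that the admissible points fill at least half of each $U_m$.

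For admissible $z$, let $Z_J$ consist of the four left endpoints of $I$ and of the angles in $I$ of the lines joining $z$ to the dyadic points of $\Omega$ of level at most $J$. Let $Z_J^*$ include the right endpoints as well. The sine of the angle between $v-z$ and $v'-z$ is at least $\frac12|v-v'|$ times the distance from $z$ to the line $vv'$. It follows that

$$\#Z_J^*\le C4^J,\qquad |w-w'|\ge c_12^{-6J}\quad\text{for distinct }w,w'\in Z^*_J. \tag{5.2}$$

Choose admissible points $z^m\in U_m$ and put

$$|y|_F=\sum_{m=1}^3\|y(z^m,\cdot)\|_{L_1(I)} .$$

No constant below depends on this choice. Since $\int_\Omega\int_I|y(z,\varphi)|^2d\varphi\,dz\le\sqrt2\,\|y\|_Y^2$,

$$\text{the mean of }|y|_F\text{ over all admissible triples is at most }C\|y\|_Y . \tag{5.3}$$

Let $\ell(w)$ be the least $J$ with $w\in Z_J$. For $\Theta$ with all jumps in $\bigcup_JZ_J$ put $\|\Theta\|_{D,\sigma}=\sum_w2^{\sigma\ell(w)}\|\Theta_w\|_{H^\infty(D)}$. From now on $\Phi[x]$ denotes the triple of continuations for $z^1,z^2,z^3$. Operators act on each component, and norms are added.

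The jumps of $\Gamma_{\mathbf v}$ lie in $Z_J$ with $J=\max_j\ell(v^j)$, and $2^{\sigma J}\le\prod_j2^{\sigma\ell(v^j)}$. So (2.6) and (2.7) exhibit $\Phi$ as an everywhere convergent power series, both in the weighted and in the unweighted norms. Consequently, for $x,x'\in\mathcal B$,

$$\|\Phi[x]-\Phi[x']\|_D\le C_1\|x-x'\|_0,\qquad \|\Phi[x]-\Phi[x']\|_{D,\sigma}\le C_1\|x-x'\|_\sigma . \tag{5.4}$$

The next lemma is a quantitative form of Lemma 1. Its point is that a fixed relative accuracy $\varepsilon$ needs only finitely many derivatives.

**Lemma 9** *For every $\varepsilon>0$ there are $C,\kappa>0$ with the following property. For every admissible $z$ and $0<\eta\le1$ there is a linear operator $\mathcal C:L_1(I)\to S(D')$ of finite rank with $\|\mathcal C\|\le C\eta^{-\kappa}$ and*

$$\|\mathcal C\operatorname{tr}_0\Theta-\Theta\|_{D'}\le\varepsilon\|\Theta\|_D+C\eta\|\Theta\|_{D,\sigma}\qquad\text{whenever }\|\Theta\|_{D,\sigma}<\infty. \tag{5.5}$$

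*Proof.* We may assume $\|\Theta\|_{D,\sigma}=1$. Let $J\ge0$ be minimal with $2^{-\sigma J}\le\eta$. Then $2^J\le2\eta^{-1/\sigma}$, and the jumps of $\Theta$ outside $Z_J$ have total norm at most $\eta$.

*Step 1: extrapolation.* Compose a fixed Riemann map of $D$ with Möbius maps to get conformal maps $\omega_w$ of $D$ onto the unit disc with $\omega_w(e^{iw})=0$. As $D'\Subset D$, there is $q<1$ with $|\omega_w|\le q$ on $D'$ for all $w\in I$. Every $F\in H^\infty(D)$ is a power series in $\omega_w$ with coefficients bounded by $\|F\|_{H^\infty(D)}$.

Choose $N$ with $q^{N+1}/(1-q)\le\varepsilon$. By the chain rule, the first $N+1$ coefficients are linear combinations of $F^{[0]}(w),\dots,F^{[N]}(w)$, with factors bounded uniformly in $w$. Truncating the series gives uniformly bounded linear maps $E_w:\mathbb C^{N+1}\to H^\infty(D')$ with

$$\big\|E_w\big((F^{[j]}(w))_{j\le N}\big)-F\big\|_{H^\infty(D')}\le\varepsilon\|F\|_{H^\infty(D)} . \tag{5.6}$$

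*Step 2: the traces.* Let $\tau=2^{-(2+\sigma)J}$. Put $\Delta u(\varphi)=(u(\varphi+\tau)-u(\varphi))/\tau$ if $(\varphi,\varphi+\tau]$ misses $Z_J^*$, and $\Delta u(\varphi)=0$ otherwise. The norm of $\Delta$ on $L_1(I)$ is at most $2/\tau$. In the first case, (2.2) gives

$$(\Delta\operatorname{tr}_j\Theta-\operatorname{tr}_{j+1}\Theta)(\varphi)=\frac1\tau\sum_{\varphi<w\le\varphi+\tau}\Theta_w^{[j]}(w)+\frac1\tau\int_0^\tau\big(\operatorname{tr}_{j+1}\Theta(\varphi+t)-\operatorname{tr}_{j+1}\Theta(\varphi)\big)dt .$$

The first term contains only jumps outside $Z_J$, so its $L_1$ norm is at most $C\eta$. The second has $L_1$ norm at most $C\tau$, since the traces have bounded variation. The remaining $\varphi$ form a set of measure at most $C4^J\tau\le C\eta$. Hence

$$\|\Delta\operatorname{tr}_j\Theta-\operatorname{tr}_{j+1}\Theta\|_{L_1}\le C\eta .$$

Define $P_{0,\eta}$ to be the identity and $P_{j+1,\eta}=\Delta P_{j,\eta\tau}$, where $\Delta$ and $\tau$ belong to $\eta$. Induction on $j$, for all $\eta\in(0,1]$ at once, yields exponents $\kappa_j$ with

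$$\|P_{j,\eta}\|\le C\eta^{-\kappa_j},\qquad\|P_{j,\eta}\operatorname{tr}_0\Theta-\operatorname{tr}_j\Theta\|_{L_1}\le C\eta\qquad(j\le N). \tag{5.7}$$

*Step 3: the jumps.* Let $\tau'=c_12^{-(6+\sigma)J-1}$. Extend $u\in L_1(I)$ by zero and put

$$m_w(u)=\frac1{\tau'}\Big(\int_w^{w+\tau'}u-\int_{w-\tau'}^wu\Big),\qquad w\in Z_J .$$

By (5.2), the intervals $(w-\tau',w+\tau')$ are disjoint and contain no other point of $Z_J^*$. Thus $\sum_w|m_w(u)|\le\|u\|_{L_1}/\tau'$. The difference between $m_w(\operatorname{tr}_j\Theta)$ and the jump $\Theta^{[j]}_w(w)$ is at most the variation of $\operatorname{tr}_j\Theta$ on the two open halves of this interval. By (2.2),

$$\sum_{w\in Z_J}\big|m_w(\operatorname{tr}_j\Theta)-\Theta_w^{[j]}(w)\big|\le C\eta+C4^J\tau'\le C\eta . \tag{5.8}$$

Now set

$$\mathcal Cu=\sum_{w\in Z_J}\chi_w\,E_w\big((m_w(P_{j,\eta\tau'}u))_{j\le N}\big).$$

Its norm is bounded by a constant times a negative power of $\eta$. Adding the errors (5.6), (5.7), (5.8) and the jumps outside $Z_J$ gives (5.5). □

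It remains to return from an approximate continuation to a pair.

**Lemma 10** *There are a map $\mathcal N:S(D')^3\to\mathcal B$ and a constant $C_2$ such that, for all $x^\dagger\in\mathcal B^+$, $x\in\mathcal B$ and $\Theta\in S(D')^3$,*

$$\|\mathcal N(\Theta)-x^\dagger\|_0\le C_2\|\Theta-\Phi[x^\dagger]\|_{D'}, \tag{5.9}$$

$$\|x-x^\dagger\|_0\le C_2\|\Phi[x]-\Phi[x^\dagger]\|_{D'} . \tag{5.10}$$

*Proof.* Put $\Theta^-(\varphi,\zeta)=\Theta(\varphi,-\zeta)$ and $c_2=cre^{-\sqrt2M}$. Every line through $z^m$ has a chord of length at least $r$ in $U$. By (2.3) and (2.4), both $|\operatorname{tr}_0\Phi[x^\dagger]|$ and $|\operatorname{tr}_0\Phi[x^\dagger]^-|$ are at least $c_2$.

Call $\Theta$ *regular* if $|\operatorname{tr}_0\Theta|$ and $|\operatorname{tr}_0\Theta^-|$ are at least $c_2/2$ on $I$ in all three components. For regular $\Theta$ define

$$N_1=\operatorname{tr}_1L\Theta,\qquad N_2(\varphi)=\operatorname{Re}\Big(\frac{\operatorname{tr}_1\Theta^-(\varphi)}{\operatorname{tr}_0\Theta^-(\varphi)}-\frac{\operatorname{tr}_1\Theta(\varphi+\pi)}{\operatorname{tr}_0\Theta(\varphi+\pi)}\Big).$$

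For each dyadic $v\in[0,1)^2$, take the jumps of $N_1,N_2$ in component $m(v)$ at the angle of $v-z^{m(v)}$, and divide them by $\Lambda_v$. Let $\tilde x(\Theta)$ be the pair with these coefficients. Different $v$ use different jumps, and $|\Lambda_v|\ge2d_0$. So the passage from $(N_1,N_2)$ to $\tilde x$ is linear and bounded from $BV$ to $\|\cdot\|_0$.

Let $\mathcal N(\Theta)$ be a point of $\mathcal B$ nearest to $\tilde x(\Theta)$ in $\|\cdot\|_0$. One obtains it by keeping coefficients in order of increasing level until the bound $M$ is reached, shrinking the last one. If $\Theta$ is not regular, put $\mathcal N(\Theta)=0$.

Suppose that $\Theta=\Phi[f,\mu]$ is regular, with $(f,\mu)\in\mathcal B$. Then $N_1=\operatorname{tr}_1\Phi[f,0]$ by (2.5). Logarithmic differentiation of (2.4), using Lemma 1, gives $N_2=\operatorname{tr}_1\Phi[\mu,0]$ a.e., and hence everywhere by right continuity. A line through an admissible point contains at most one dyadic point of $\Omega$, so Lemma 3 applies. It shows that

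$$\tilde x(\Phi[x])=x\qquad\text{if }x\in\mathcal B\text{ and }\Phi[x]\text{ is regular.} \tag{5.11}$$

The space $BV(I)$ is a Banach algebra, in which inversion is Lipschitz on bounded sets of functions of modulus at least $c_2/2$. Also $\|\Phi[x^\dagger]\|_{D'}\le C_1M$. So there is $c_3>0$ such that $\|\Theta-\Phi[x^\dagger]\|_{D'}\le c_3$ implies that $\Theta$ is regular and

$$\|\tilde x(\Theta)-x^\dagger\|_0\le C\|\Theta-\Phi[x^\dagger]\|_{D'}.$$

The projection at most doubles this error, which gives (5.9). Taking $\Theta=\Phi[x]$ and using (5.11) gives (5.10). If the distance exceeds $c_3$, both estimates hold with $C_2\ge2M/c_3$, since $\mathcal B$ has diameter at most $2M$. □

Neither $C_1$ nor $C_2$ depends on $\varepsilon$. We now fix $\varepsilon=1/(2C_1C_2)$, take $\kappa$ from Lemma 9, and put $\gamma=1/(1+\kappa)$.

**Theorem 11** *Let $x^\dagger\in\mathcal B^+$, $0<\delta\le1$ and $|y^\delta-T(x^\dagger)|_F\le\delta$. Take $\mathcal C$ from Lemma 9 with $\eta=\delta^\gamma$. Then for every $x_0\in\mathcal B$ the iterates*

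$$x_{k+1}=\mathcal N\big(\Phi[x_k]+\mathcal C(y^\delta-T(x_k))\big) \tag{5.12}$$

*satisfy*

$$\|x_k-x^\dagger\|_0\le2^{1-k}M+C\delta^\gamma .$$

*Proof.* Let $\Theta=\Phi[x^\dagger]-\Phi[x_k]$, so that $\operatorname{tr}_0\Theta=T(x^\dagger)-T(x_k)$ on the three fans. The argument of $\mathcal N$ in (5.12) differs from $\Phi[x^\dagger]$ by

$$(\mathcal C\operatorname{tr}_0\Theta-\Theta)+\mathcal C(y^\delta-T(x^\dagger)).$$

By (5.9), (5.5) and (5.4),

$$\|x_{k+1}-x^\dagger\|_0\le\tfrac12\|x_k-x^\dagger\|_0+C\eta+C\eta^{-\kappa}\delta .$$

Since $\eta=\eta^{-\kappa}\delta=\delta^\gamma$, the assertion follows by induction. □

Suppose that only $\|y^\delta-T(x^\dagger)\|_Y\le\delta$ is known, and draw the admissible points uniformly at random. By (5.3) and Markov's inequality, the same proof gives the error bound $2^{1-k}M+Ct\delta^\gamma$ with probability at least $1-1/t$, for every $t\ge1$.

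## 6 Regularization properties

The same estimates give stability in the ordinary data norm. Recall that $\|\cdot\|_0$ dominates the supremum norm.

**Theorem 12** *In the setting of Section 5, for all $x^\dagger\in\mathcal B^+$ and $x\in\mathcal B$,*

$$\|x-x^\dagger\|_0\le C\,\|T(x)-T(x^\dagger)\|_Y^{\gamma}\,\|x-x^\dagger\|_\sigma^{1-\gamma}, \tag{6.1}$$

*where $C$ and $\gamma\in(0,1)$ depend only on $\sigma,M,c,U$.*

*Proof.* Write $A=\|x-x^\dagger\|_\sigma$ and $B=\|T(x)-T(x^\dagger)\|_Y$. If $B\ge A$, the estimate is trivial. If $B=0$, it follows from Theorem 6(a). Otherwise use (5.3) to choose the fans so that $|T(x)-T(x^\dagger)|_F\le CB$. Apply (5.10), and then (5.5) and (5.4) to $\Theta=\Phi[x]-\Phi[x^\dagger]$. This gives

$$\|x-x^\dagger\|_0\le\tfrac12\|x-x^\dagger\|_0+C\eta A+C\eta^{-\kappa}B .$$

The choice $\eta=(B/A)^\gamma$ proves (6.1). □

We return to the functional (1.3), with $\Psi(f,\mu)=(\Psi_{s,p}(f)^p+\Psi_{s,p}(\mu)^p)^{1/p}$. It is minimized over all of $X_{s,p}^2$, without sign constraints. The compactness argument below is the standard one, as in [12, Theorem 20]. The new point is that the limit is the true pair.

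**Theorem 13** *Let $n\ge1$ and $1\le p\le 2$, and assume $s>n+\frac12-\frac1p$, or $p=1$ and $s=n-\frac12$. Let $x^\dagger=(f^\dagger,\mu^\dagger)\in X_{s,p}^2$ with $f^\dagger\ge0$ and $f^\dagger\ne0$, and let $\|y^\delta-T(x^\dagger)\|_Y\le\delta$. Then $J_\alpha$ has minimizers $x_\alpha^\delta$ for every $\alpha>0$, and any choice of them has the following properties.*

*(a) If $\alpha\to0$ and $\delta^2/\alpha\to0$ as $\delta\to0$, then $\Psi(x_\alpha^\delta-x^\dagger)\to0$.*

*(b) If $n=1$, $s>\frac32-\frac1p$ and $\alpha=\delta^2$, then $\|x_\alpha^\delta-x^\dagger\|_\infty\le C\delta^\gamma$, with $C,\gamma>0$ depending on $x^\dagger,s,p$.*

*Proof.* The sublevel sets of $\Psi$ are compact in $L_2$, since the weights tend to infinity. By (4.2) they are bounded in $L_\infty$. On such a set $|T(f,\mu)-T(g,\nu)|\le C\,R(|f-g|+|\mu-\nu|)$, so $T$ is continuous there from $L_2$ to $Y$. As $\Psi$ is lower semi–continuous, minimizers exist. They satisfy

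$$\|T(x_\alpha^\delta)-y^\delta\|_Y^2+2\alpha\Psi(x_\alpha^\delta)\le\delta^2+2\alpha\Psi(x^\dagger). \tag{6.2}$$

In case (a), (6.2) gives $T(x_\alpha^\delta)\to T(x^\dagger)$ and $\limsup\Psi(x_\alpha^\delta)\le\Psi(x^\dagger)$. Every $L_2$ accumulation point therefore lies in $X_{s,p}^2$ and has the data of $x^\dagger$. By Theorem 8 it equals $x^\dagger$. So the weighted coefficients converge componentwise, and their $\ell_p$ norms converge to that of the limit. This implies convergence in $\ell_p$.

In case (b), (6.2) gives $\Psi(x_\alpha^\delta)\le\Psi(x^\dagger)+\frac12$ and $\|T(x_\alpha^\delta)-T(x^\dagger)\|_Y\le C\delta$. By (5.1) we can choose $\sigma,M,c,U$, independent of $\delta$, with $x_\alpha^\delta\in\mathcal B$ and $x^\dagger\in\mathcal B^+$. Now apply Theorem 12. □

Theorem 13 concerns global minimizers of a non–convex functional. For the Haar basis strictly above the threshold, Theorem 11 attains a Hölder rate without computing them. The resulting scheme is:

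- Fix $\sigma,M,c,U$ such that the solution lies in $\mathcal B^+$, and choose three admissible points.
- For the noise level $\delta$ on their fans, form $\mathcal C$ with $\eta=\delta^\gamma$.
- Start from any $x_0\in\mathcal B$, for instance $x_0=0$, and perform $\lceil\gamma\log_2(1/\delta)\rceil$ steps of (5.12).

The result approximates both the activity and the attenuation uniformly, with error $O(\delta^\gamma)$.
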